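# The Price of Information Asymmetry in Multidimensional Contracts for Differentially Private Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the contract model of Wu et al. for differentially private federated learning, each data owner has private computation, communication, and privacy costs. Their simulations show the optimal contract earning almost as much as a fully informed model owner. This article bounds the worst-case ratio between the two utilities when the contract may exclude data owners. If the three costs take $X\ge Y\ge Z$ values, the classical bound is the number of types, $XYZ$. We prove that the worst-case ratio is $X+Y+(Z-1)\ln(Y/Z)+O(Z)$. It is exactly $X+Y-1$ for $Z=1$ and exactly $9/2$ for $2\times2\times2$ types. Requiring independent costs lowers it by only $O(Z+\ln Y)$. For $d$ additive costs with $n\ge2$ values each, it is $(\frac12+o(1))(n-1)d\ln d$ as $d\to\infty$, with or without independence. For uniformly distributed types it is logarithmic. The lower bounds use marginal costs near the break-even point.**

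***Index Terms*—Federated learning, information asymmetry, lower bound, multidimensional contract, subdeterminant.**

## I. Introduction

A model owner who runs differentially private federated learning (DPFL) must pay data owners for computation, communication, and privacy risk without observing any of these costs. Wu et al. [1] formulated this task as a 3-D contract and solved it by sorting the $XYZ$ types by marginal cost. In their simulations, the model owner's utility is close to its complete-information value and declines as types are added.

It is natural to ask how large the loss can be for the best possible contract. There are two difficulties. First, the $XYZ$ marginal costs are generated by only $X+Y+Z-2$ free parameters, so the usual worst-case examples for one-dimensional screening cannot be embedded. Second, the surplus is the positive part of a sum, so it cannot be bounded one cost at a time.

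In this article, we call the worst-case ratio of the complete-information utility to the optimal contract utility the *price of information asymmetry*. We keep the utilities of [1] and allow exclusion, without which the price is infinite. The contributions are as follows.

1) We prove that if a buyer's value is linear in an integer vector of dimension $r$, the expected surplus is at most $r+\ln\Delta$ times the best posted-price revenue. Here $\Delta$ is the largest absolute determinant formed by the possible vectors, which are assumed to span.
2) For $X\ge Y\ge Z$, we determine the price of the 3-D contract to within $\pm(Z-1)\ln2$. We find it exactly for $Z=1$ and for the $2\times2\times2$ grid used in [1].
3) We construct independent costs that attain the 3-D price up to $O(Z+\ln Y)$. For $d$ costs with equally many values, independent costs attain the leading term as $d\to\infty$.
4) For uniformly distributed types, we show that the 3-D price is $\ln(X+Y+Z)+O(1)$.

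Section II reviews earlier work. Section III gives the model and reduces it to pricing. Section IV proves the determinant bound and develops the tools for lower bounds. Section V states the results on the price, Section VI evaluates them, and Section VII concludes.

## II. Related Works

### A. Profit Under Information Asymmetry

A posted price earns a $1/m$ fraction of the surplus when there are $m$ types, and a $1/(1+\ln h)$ fraction when values lie in $[1,h]$. Equal-revenue distributions make both bounds tight; see [2]–[4] for these and related results. Our determinant bound contains the first bound, and the second for integer values.

Bergemann et al. [5] showed that a buyer with utility $q^\sigma/\sigma$, $0<\sigma<1$, can secure a $1/e$ fraction of the surplus against any linear cost. The utility in [1] is not of this form, and we show that it admits no constant guarantee. Daskalakis et al. [6] studied values that are sums of independent attributes, but their question was computational hardness.

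### B. Geometric Sequences of Subset Sums

By a lemma of Goemans [7], a doubling sequence of positive subset sums of $r$ reals has length $O(r\log r)$. Goldmann showed that this order is tight (see [8]), and the estimate $\frac12r\log_2r\pm O(r\log\log r)$ is recorded in [9]. Grozev [10] recently bounded such sequences using a greedy basis and determinant-increasing exchanges.

Grozev's argument is the closest to our Theorem 1 and can be used to obtain $O(r+\log\Delta)$ there. Theorem 1 has coefficient one on both terms, which the exact values and the 3-D expansion require. These works do not involve probabilities on the subsets, so they give no lower bounds for independent costs. One of our constructions uses Lindström's coin-weighing family [11] as a building block.

## III. Contract Model for DPFL

### A. Data Owner and Model Owner Utilities

A type is a point $x$ of the grid $\Gamma=\prod_{i=1}^d\{0,\dots,n_i-1\}$, drawn from a known distribution $Q$. We call $x_i$ the *level* of component $i$. A function on $\Gamma$ is *additive* if it has the form $\sum_i s_i(x_i)$. The additive functions form a space of dimension
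$$r=1+\sum_{i=1}^d(n_i-1).$$

The marginal cost $\alpha$ is a positive additive function. In [1], $d=3$ and $\alpha=\theta_x-\tau_y+\rho_z$ with positive $\theta,\tau,\rho$. Every positive additive function of three components has this form after shifting constants.

Let $D\ge0$ be the data size, and let $R$ be the reward net of the common fixed cost of participation. By [1, eqs. (12) and (15)], the data owner receives $R-\alpha(x)D$. The model owner receives $V(D)-R$ from this data owner, where
$$V(D)=\beta-A/D\quad(D>0),\qquad V(0)=0. \tag{1}$$
In the notation of [1], $A=\gamma ak/I$ and $\beta=\gamma b/I-\zeta$. We fix arbitrary $A,\beta>0$. The break-even marginal cost is $\bar\alpha=\beta^2/(4A)$, and the corresponding data size is $\bar D=2A/\beta$.

A contract $(D_x,R_x)_{x\in\Gamma}$ is feasible if it satisfies individual rationality (IR) and incentive compatibility (IC):
$$R_x-\alpha(x)D_x\ge\max\{0,\ R_{x'}-\alpha(x)D_{x'}\}\quad\text{for all }x,x'.$$
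Let $U_{\rm CA}$ be the largest value of $\mathbb E[V(D_x)-R_x]$ over feasible contracts. The complete-information utility is $U_{\rm CC}=\mathbb E\max_{D\ge0}\{V(D)-\alpha(x)D\}$.

*Definition 1 (Price of Information Asymmetry):* The price $P(n_1,\dots,n_d)$ is the supremum of $U_{\rm CC}/U_{\rm CA}$ over all $\alpha$ and $Q$ with $U_{\rm CC}>0$. Restricting $Q$ to product distributions defines $P_{\rm ind}$. Taking $Q$ uniform defines $P_{\rm unif}$.

Our one change to [1] is to allow $D=0$. This only helps the contract, so our lower bounds also apply to the contracts of [1]. The change is necessary for any upper bound. Take two equally likely costs, $(1-\delta)\bar\alpha$ and $\bar\alpha$. If both must participate, the optimal rewards of [1, Th. 5] give utility
$$\beta\left(1-\tfrac12\sqrt{1-\delta}-\tfrac12\sqrt{1+\delta}\right)=O(\delta^2),$$
whereas $U_{\rm CC}\ge\beta\delta/4$.

### B. Reduction to Posted Pricing

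For a function $s$ and a nonnegative measure $\mu$ on a finite set, define
$$\operatorname{Sur}(s,\mu)=\sum_x\mu(x)\max\{s(x),0\},\qquad \operatorname{Rev}(s,\mu)=\max_{p>0}\,p\,\mu(s\ge p).$$
When these are positive, let $\operatorname{Gap}=\operatorname{Sur}/\operatorname{Rev}$. This ratio is unchanged by positive rescaling of $s$ or $\mu$, and it ignores points with $s\le0$.

*Lemma 1:* For every $Q$, the supremum of $U_{\rm CC}/U_{\rm CA}$ over $\alpha$ equals the supremum of $\operatorname{Gap}(s,Q)$ over additive $s$.

*Proof:* See Appendix A, which uses the standard demand-profile method [12]. ■

Let a finite set $L\subset\mathbb R$ have positive elements $s_1<\dots<s_m$. Put $s_0=0$ and
$$\Lambda(L)=\sum_{j=1}^m\left(1-\frac{s_{j-1}}{s_j}\right). \tag{2}$$
For example, $\Lambda(\{1,\dots,m\})$ is the harmonic number $H_m$. The next fact is standard.

*Lemma 2:* If $s$ has range $L$ and takes a positive value, then $\max_\mu\operatorname{Gap}(s,\mu)=\Lambda(L)$. In particular, $\Lambda$ is monotone under inclusion.

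*Proof:* We have $\operatorname{Sur}=\sum_j(s_j-s_{j-1})\,\mu(s\ge s_j)\le\Lambda(L)\operatorname{Rev}$. Equality holds for the *equal-revenue measure*, which has $\mu(s\ge s_j)=1/s_j$ and $\operatorname{Rev}=1$. ■

## IV. Analysis of Surplus and Revenue

### A. Determinant Bound

*Theorem 1:* Let a finite set $\mathcal V\subset\mathbb Z^r$ span $\mathbb R^r$, and let $\Delta$ be the largest absolute determinant of $r$ of its vectors. Every linear function $s$ satisfies
$$\Lambda(s(\mathcal V))\le r+\ln\Delta. \tag{3}$$

*Proof:* Assume that $s$ takes a positive value on $\mathcal V$. Choose one vector for each positive value, and list these vectors by increasing value. Let $w_1,\dots,w_k$, with $k\le r$, be those outside the span of their predecessors. Cut the list into $k$ stages, with stage $j$ beginning at $w_j$ and ending at a vector $w_j'$. Put $b_j=s(w_j)$, $u_j=s(w_j')$, and $u_0=0$.

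Since $1-y\le-\ln y$ and $\ln(1+y)\le y$, the contribution of stage $j$ to (2) is at most
$$1-\frac{u_{j-1}}{b_j}+\ln\frac{u_j}{b_j}\le1+\ln\frac{u_j}{b_j+u_{j-1}}. \tag{4}$$

Let $\Delta_j$ be the largest absolute determinant of $j$ vectors of $\mathcal V\cap\operatorname{span}(w_1,\dots,w_j)$, computed in the basis $w_1,\dots,w_j$. Set $\Delta_0=1$. Complete $w_1,\dots,w_k$ to a basis of $\mathbb R^r$ using vectors of $\mathcal V$. This basis has a nonzero integer determinant, so $\Delta_k\le\Delta$.

Write $w_j'=\sum_{i\le j}a_iw_i$. Take $i-1$ vectors attaining $\Delta_{i-1}$, followed by $w_j',w_{i+1},\dots,w_j$. Their absolute determinant is $|a_i|\Delta_{i-1}$, so $|a_i|\le\Delta_j/\Delta_{i-1}$. Hence
$$u_j\le\sigma_j:=\Delta_j\sum_{i\le j}\frac{b_i}{\Delta_{i-1}},\qquad \sigma_j=\frac{\Delta_j}{\Delta_{j-1}}(b_j+\sigma_{j-1}),$$
where $\sigma_0=0$. The product
$$\prod_{j=1}^k\frac{u_j}{b_j+u_{j-1}}=\frac{u_k}{b_1}\prod_{j=1}^{k-1}\frac{u_j}{b_{j+1}+u_j}$$
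is increasing in each $u_j$. It is therefore at most its value at $u_j=\sigma_j$, which is $\prod_j\Delta_j/\Delta_{j-1}=\Delta_k$. Summing (4) proves (3). ■

To apply Theorem 1, encode a type by the indicators of all levels of component 1 and of the nonzero levels of the other components. These *type vectors* span $\mathbb R^r$, and their linear functions are exactly the additive functions. Lemmas 1 and 2 then give $P\le r+\ln\Delta$.

### B. Tools for Lower Bounds

*Lemma 3 (Separated Scales):* Let $B_1,\dots,B_K$ be disjoint sets of types, and let $k_1,\dots,k_K$ be distinct reals. Suppose that $\mu_t$ vanishes outside these sets and that, on each $B_h$ as $t\to\infty$,
$$t^{-k_h}s_t\to s^h>0,\qquad t^{k_h}\mu_t\to\mu^h,\qquad \operatorname{Rev}(s^h,\mu^h)=1.$$
Then $\liminf\operatorname{Gap}(s_t,\mu_t)\ge\sum_h\operatorname{Sur}(s^h,\mu^h)$.

*Proof:* The surplus converges to the stated sum. An optimal price equals $s_t(x)$ for some $x$ in some $B_h$. For large $t$, blocks with smaller exponent do not buy at this price. Blocks with larger exponent pay $o(1)$ in total, and $B_h$ pays at most $1+o(1)$. ■

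*Lemma 4 (Adding a Level):* Increasing one $n_i$ by one increases each of $P$ and $P_{\rm ind}$ by at least one. In particular, $P\ge P_{\rm ind}\ge r$.

*Proof:* Normalize $(s,\mu)$ so that $\operatorname{Rev}=1$. Give the new level the additive term $t$. Put mass $1/t$ on the new types, in proportion to the marginal of $\mu$ on the other components. A product measure remains a product measure. Apply Lemma 3 to two blocks: the old types with $s>0$, and the new types. ■

The next lemma lets independent components imitate correlated ones.

*Lemma 5 (Conditioning):* Let $S\subseteq\Gamma$ be the common zero set of finitely many integer-valued additive functions. If $\mu$ is a product measure, $s$ is additive, and $\operatorname{Sur}(s,\mu|_S)>0$, then
$$P_{\rm ind}\ge\operatorname{Gap}(s,\mu|_S).$$

*Proof:* Combine the functions with rapidly increasing integer coefficients into one integer-valued additive function $\psi$ whose zero set is $S$. Fix $M>\max|s|$, and put $s'=s-M\psi$ and $\mu_t=t^{\psi}\mu$. Then $s'$ is additive and $\mu_t$ is a product measure.

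Types with $\psi>0$ have $s'<0$ and are ignored. Types with $\psi<0$ have mass tending to zero as $t\to\infty$. On $S$, nothing has changed. Thus $\operatorname{Gap}(s',\mu_t)\to\operatorname{Gap}(s,\mu|_S)$, and Lemma 1 applies. ■

## V. Price of Multidimensional Contracts

### A. Three Costs With Arbitrary Correlation

The price is symmetric in its arguments, so we assume $X\ge Y\ge Z$. Here $r=X+Y+Z-2$.

*Theorem 2:* We have $P(X,Y,1)=X+Y-1$ and $P(2,2,2)=9/2$. For $Z\ge2$, let $\kappa=(Y+Z-2)/(Z-1)$. Then
$$r+(Z-1)\left(H_{\lfloor\kappa\rfloor}-1\right)\le P(X,Y,Z)\le r+(Z-1)\ln\min\left\{2\kappa,\frac r{Z-1}\right\}. \tag{5}$$
Consequently,
$$\left|P(X,Y,Z)-r-(Z-1)\ln\kappa\right|\le(Z-1)\ln2. \tag{6}$$

*Proof:* See Appendix B. ■

With two private costs, the price equals the number of free parameters. A third cost makes it strictly larger than that number. Since $Y/Z\le\kappa\le4Y/Z$, (6) gives the expansion in the abstract. With $n$ levels per cost there are $n^3$ types, but the price lies between $3.5n-2.5$ and $4.1n$.

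### B. Three Independent Costs

*Theorem 3:* For $X\ge Y\ge Z\ge4$,
$$P_{\rm ind}(X,Y,Z)\ge X+Y-1+(Z-3)\left(\ln\frac YZ-17\right). \tag{7}$$
For all $X\ge Y\ge Z\ge1$, we have $0\le P-P_{\rm ind}=O(Z+\ln Y)$.

*Proof:* See Appendix C. ■

Thus, when $Z$ and $Y/Z$ are both large, the logarithmic term in (6) appears even without correlation.

### C. Many Costs

*Theorem 4:* Let $n_1=\dots=n_d=n\ge2$. There is an absolute constant $C$ such that, for all $n\ge2$ and all $d\ge C$,
$$(n-1)d\left(\tfrac12\ln d-\tfrac32\ln\ln d-C\right)\le P_{\rm ind}\le P\le r\left(1+\tfrac12\ln d\right).$$

*Proof:* See Appendix D. ■

For $n=2$ and arbitrary correlation, the leading term mirrors the known subset-sum estimate in Section II-B. The main content of Theorem 4 is that independent costs attain it.

### D. Uniform Types

The preceding constructions use very uneven probabilities. Uniform types behave differently.

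*Theorem 5:* On every grid, $H_r\le P_{\rm unif}\le\ln r+3/2$.

*Proof:* See Appendix E. ■

## VI. Evaluation of the Bounds

Table I evaluates Theorems 2 and 5, with bounds rounded outward.

TABLE I. PRICE OF INFORMATION ASYMMETRY

| $(X,Y,Z)$ | Classical bound $XYZ$ | $P$ at least | $P$ at most | $P_{\rm unif}$ at most |
|---|---|---|---|---|
| $(2,2,2)$ | 8 | 4.5 | 4.5 | 2.89 |
| $(4,4,4)$ | 64 | 11.5 | 13.62 | 3.81 |
| $(10,10,10)$ | 1000 | 32.5 | 38.22 | 4.84 |
| $(100,100,2)$ | 20000 | 204.18 | 205.30 | 6.80 |

For a concrete eight-type instance, take $x,y,z\in\{0,1\}$ and
$$s=1+(t-1-t^3)x+(t^3+t^2-t)y+t^3z.$$
Let $Q$ be the normalized equal-revenue measure, and let $\alpha=\bar\alpha-\delta s$. For $t=100$, the positive values of $s$ are $1$, $100$, $10000$, $1000001$, $1009901$, $1010000$, and $2009901$, so $\Lambda>4.47$. For small $\delta$, no feasible contract earns $22.4\%$ of $U_{\rm CC}$. By Theorem 2, the fraction $2/9\approx22.2\%$ is attainable on every instance of this size.

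## VII. Conclusion

In this article, we bounded the share of the complete-information utility that a DPFL contract with exclusion can guarantee. For three costs, the price is the number of free cost parameters plus a logarithmic correction. Independence changes it little, while uniform types make it logarithmic. These are worst-case statements, approached near the break-even cost, and they do not contradict the simulations of [1]. The exact growth rate of $P(n,n,n)$ remains open between $3.5n$ and $(3+\ln3)n$.

## Appendix A: Proof of Lemma 1

Let $v(u)=\min\{\bar\alpha,A/u^2\}$ for $u>0$. Then $V(D)\le\int_0^Dv(u)\,du$, with equality if $D=0$ or $D\ge\bar D$. We claim that
$$U_{\rm CC}=\int_0^\infty\operatorname{Sur}(v(u)-\alpha,Q)\,du,\qquad U_{\rm CA}=\int_0^\infty\operatorname{Rev}(v(u)-\alpha,Q)\,du. \tag{8}$$
The first identity holds because $\{u:v(u)>\alpha(x)\}$ is either empty or an initial interval of length at least $\bar D$.

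For the second identity, consider a feasible contract. By IC, equal sizes carry equal rewards, and $D_x>D_{x'}$ implies $\alpha(x)\le\alpha(x')$. Let $D^1<\dots<D^m$ be its positive sizes, with rewards $R^1,\dots,R^m$, and set $D^0=R^0=0$. Let $p_k$ be the largest marginal cost assigned size $D^k$.

IR and IC give $R^k-R^{k-1}\ge p_k(D^k-D^{k-1})$. Also, $D_x\ge D^k$ implies $\alpha(x)\le p_k$. The model owner's utility is therefore at most
$$\sum_k\int_{D^{k-1}}^{D^k}(v(u)-p_k)\,Q(D_x\ge D^k)\,du\le\int_0^\infty\operatorname{Rev}(v(u)-\alpha,Q)\,du.$$

Conversely, let $p(u)$ be the largest maximizer of $(v(u)-p)\,Q(\alpha\le p)$ over $p\in\{0\}\cup\alpha(\operatorname{supp}Q)$. These expressions are affine in $v(u)$, with slopes increasing in $p$. Thus $p(u)$ is nonincreasing. It is also constant on $(0,\bar D]$ and zero for large $u$.

Let $D_x$ be the length of $\{u:p(u)\ge\alpha(x)\}$, and let $R_x=\int_0^{D_x}p(u)\,du$. Each type receives its best size under this common tariff, so the contract is feasible. Each $D_x$ is zero or at least $\bar D$, so the contract attains the second integral in (8).

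Since $v(u)-\alpha$ is additive, (8) gives $U_{\rm CC}/U_{\rm CA}\le\sup_s\operatorname{Gap}(s,Q)$. For the reverse inequality, fix $s$ and take $\alpha=\bar\alpha-\delta s$, which is positive for small $\delta>0$. On $(0,\bar D]$, the integrands in (8) equal $\delta\operatorname{Sur}(s,Q)$ and $\delta\operatorname{Rev}(s,Q)$. Beyond $\bar D$, they are $O(\delta)$ and vanish outside an interval of length $O(\delta)$. The ratio tends to $\operatorname{Gap}(s,Q)$ as $\delta\to0$.

## Appendix B: Proof of Theorem 2

*Upper Bound:* Consider a nonsingular $r\times r$ matrix whose rows are type vectors. The columns of the first two components form a submatrix of the incidence matrix of a bipartite multigraph. All their minors therefore lie in $\{0,\pm1\}$. For $Z=1$, this gives $\Delta=1$, and Theorem 1 and Lemma 4 yield $P=r$.

Let $Z\ge2$. While a column of the first component contains exactly one 1, delete that column and the row containing the 1. This preserves the absolute determinant. Suppose that $X'$ columns of the first component remain. Each contains at least two 1s, and their supports are disjoint. The remaining order $r'=X'+Y+Z-2$ thus satisfies $r'\ge2X'$, so
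$$r'\le\min\{r,\ 2(Y+Z-2)\}.$$

Expand the determinant along the $Z-1$ columns of the third component. Their supports are disjoint, so the number of nonzero terms is at most the product of their column sums. Each term has absolute value at most one, and the column sums total at most $r'$. The absolute determinant is therefore at most $(r'/(Z-1))^{Z-1}$. Theorem 1 gives the upper bound in (5).

*Lower Bound:* Let $m=\lfloor\kappa\rfloor\ge2$. On $\{0,\dots,m-1\}^2\times\{0,1\}$, define $s_t(x,y,z)=a_x+b_y+cz$ with $a_0=0$, $b_0=1$, and $c=t^K$. For $i=1,\dots,m-1$ in turn, choose $a_i$ and then $b_i$ so that
$$s_t(i,i-1,1)\quad\text{and}\quad s_t(i,i,0)$$
are prescribed powers of $t$, with all exponents distinct and in $(0,K)$. By induction, $a_i=-ic+o(c)$ and $b_i=ic+o(c)$. Hence
$$s_t(0,i,1)=(i+1+o(1))\,t^K,\qquad 0\le i<m.$$

Take $Z-1$ copies of this construction, with disjoint sets of exponents, sharing only level 0 of each component. They use $1+(Z-1)(m-1)\le Y$ levels of each of the first two components.

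Apply Lemma 3 with equal-revenue measures. The origin contributes one. Each copy contributes $2m-2$ from its prescribed types and $H_m$ from its types $(0,i,1)$. The total is
$$\big[1+(Z-1)(2m-1)\big]+(Z-1)(H_m-1).$$
The bracket is the value of $r$ for the grid used so far. Adding the unused levels by Lemma 4 proves (5).

The sequence $H_m-\ln(m+1)$ is increasing. Checking $m=2$ therefore gives $H_m-1\ge\ln((m+1)/2)\ge\ln(\kappa/2)$, which proves (6).

*Eight Types:* The lower bound in (5) is $9/2$. For the upper bound, note that the values of an additive function on $\{0,1\}^3$ are a translate of the subset sums of some $0\le a\le b\le c$. Sort the eight values with multiplicity. Their successive differences are
$$g_1=g_7=a,\quad g_2=g_6=b-a,\quad g_3=g_5=\min\{a,c-b\},\quad g_4=|c-a-b|.$$
In particular, $g_3\le g_1\le g_3+g_4$.

If the $k$th value is the first positive one, then
$$\Lambda\le1+\sum_{i=k}^7t_i,\qquad t_i=\frac{g_i}{g_k+\dots+g_i},$$
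where $0/0=0$. A group $t_i,\dots,t_j$ sums to at most one whenever $g_{i+1}+\dots+g_j\le g_k+\dots+g_{i-1}$. This condition holds for the following groups of indices.

| $k$ | Groups |
|---|---|
| 1 | $\{1\},\{2,3\},\{4,5,6,7\}$ |
| 2 | $\{2\},\{3\},\{4,5,6\}$ |
| 3 | $\{3\},\{4,5\},\{6,7\}$ |
| 4 | $\{4\},\{5\},\{6,7\}$ |

For $k=2$, the remaining term satisfies $t_7\le1/2$, because $g_7\le g_3+g_4$. For $k\ge5$, there are at most three terms. Thus $\Lambda\le9/2$ in every case.

## Appendix C: Proof of Theorem 3

We use Lemma 5 to restrict the types to the edges of a connected graph with disjoint cycles. Each edge of a spanning tree contributes one to the ratio. The edges closing the cycles supply the logarithmic term.

*The Graph:* Put $N=Z-2$. Label the levels of the third component $*,0,1,\dots,N$, and assign them the vectors $\delta_*=(0,0)$ and $\delta_c=(1,c)$. Fix a finite nonempty set $J$ of positive integers.

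For $1\le c\le N-1$ and $j\in J$, the *cell* $(c,j)$ consists of two paths in $\mathbb Z^2$ with a common starting point. Their steps have the labels
$$\text{lower: }\ 0,\underbrace{c,\dots,c}_{2j},N,\qquad \text{upper: }\ N,\underbrace{c+1,c-1,\dots,c+1,c-1}_{2j},0.$$
The paths end at the same point. In between, the upper path lies $N$ or $N+1$ above the lower one. Place all cells end to end, and let $\mathcal P$ be the resulting point set. Its size is
$$n=1+(Z-3)\sum_{j\in J}(4j+3).$$

Index the levels of each of the first two components by $\mathcal P$, and put
$$S=\{(p,p',z):p'-p=\delta_z\}.$$
This is the common zero set of two integer-valued additive functions. It contains the *loops* $(p,p,*)$ and the steps of the paths. It contains nothing else. Indeed, a move from an interior lower point to the next interior upper point rises by at least $c+N>N$. A move from an interior upper point to the next interior lower point rises by at most $c-N<0$.

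View $S$ as the edge set of a bipartite graph on two copies of $\mathcal P$. This graph is connected. The steps and interior loops of each cell form a cycle, and these cycles are disjoint. Deleting one edge from each cycle leaves a connected graph with $2n-1$ edges, which is a spanning tree.

Consider an additive function $f=a_p+b_{p'}+\gamma_z$. For any given $\gamma$, the values of $f$ on a spanning tree can be prescribed freely. Let $e^+_{c,j}$ and $e^-_{c,j}$ be the first and last steps of the upper path of cell $(c,j)$. Call all other edges of $S$ *ordinary*.

Along each path of a cell, add $f$ over the steps and subtract it over the interior loops. Subtracting the lower total from the upper total cancels all $a$ and $b$ terms and gives
$$f(e^+_{c,j})+f(e^-_{c,j})+\sum_e\pm f(e)=j(\gamma_{c+1}-2\gamma_c+\gamma_{c-1}). \tag{9}$$
The sum is over the ordinary edges of that cycle, and the signs do not depend on $f$.

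*The Measure:* Choose $k_e\in(0,1)$ for each ordinary edge and $K_c>|S|$ for each $c$, so that all these numbers are linearly independent over $\mathbb Q$. Let $(q_j)$ be the equal-revenue measure on $J$.

Take $\ln\mu_t$ to be additive with $\gamma=0$, so that $\mu_t$ is a product measure. On the spanning tree that omits the edges $e^-$, prescribe
$$\mu_t(e)=t^{-k_e}\ \ (e\text{ ordinary}),\qquad \mu_t(e^+_{c,j})=q_jt^{-K_c}.$$
By (9),
$$\mu_t(e^-_{c,j})=q_j^{-1}t^{-k_{c,j}},\qquad k_{c,j}=-K_c-\sum_e\pm k_e<0.$$
The numbers $k_{c,j}$ are distinct, because different cycles have disjoint nonempty sets of ordinary edges.

*The Values:* Choose $\gamma$ with $\gamma_{c+1}-2\gamma_c+\gamma_{c-1}=t^{K_c}$ for $1\le c\le N-1$. On the spanning tree that omits the edges $e^+$, prescribe $s_t=1/\mu_t$. All these prescribed values are $O(t)$, so (9) gives
$$s_t(e^+_{c,j})=jt^{K_c}+O(t).$$

Apply Lemma 3 to $(s_t,\mu_t|_S)$. The $2n-1$ tree edges are singleton blocks, each contributing one. For each $c$, the block $\{e^+_{c,j}:j\in J\}$ contributes $\Lambda(J)$. If $n\le Y$, Lemmas 5 and 4 yield
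$$P_{\rm ind}(X,Y,Z)\ge X+Y-1+(Z-3)\Lambda(J). \tag{10}$$

*The Choice of $J$:* If $Y<21Z$, then (7) follows from $P_{\rm ind}\ge r$. Otherwise, put $m=\lfloor Y/(21Z)\rfloor$ and $J=\{\lceil m/k^2\rceil:k\ge1\}$. The smallest element of $J$ is 1, and the largest is $m$. Its sum is at most $\pi^2m/6+\lceil\sqrt m\rceil\le3m$. Hence $n\le1+21m(Z-3)\le Y$.

Consecutive elements $j<j'$ of $J$ have the form $j=\lceil m/(k+1)^2\rceil$ and $j'=\lceil m/k^2\rceil$. Therefore,
$$\ell:=\ln(j'/j)\le(1+1/k)^2+1/j-1\le3/k+1/j.$$
Different pairs have different $k$ and different $j$, so $\sum\ell^2\le16\pi^2/6<27$. It follows that
$$\Lambda(J)=1+\sum\left(1-e^{-\ell}\right)\ge1+\ln m-\tfrac12\sum\ell^2\ge\ln m-13.$$
Since $m\ge Y/(42Z)$ and $\ln42<4$, (10) proves (7).

The bound on $P-P_{\rm ind}$ follows from (5) and (7) when $Z\ge4$. For $Z\le3$, it follows from Theorem 2 and Lemma 4.

## Appendix D: Proof of Theorem 4

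Each type vector has at most $d$ ones. Hadamard's inequality gives $\Delta\le d^{r/2}$, and the upper bound follows from Theorem 1.

*A Building Block:* Let $b=2^k-1$, and index $b$ weights by the nonempty sets $T\subseteq\{1,\dots,k\}$. We use the family of Lindström [11]. For nonempty $U\subseteq\{1,\dots,k\}$ and $1\le j\le2^{|U|-1}$, select $j$ odd-size subsets of $U$. Let $f_{U,j}$ consist of all $T$ for which $T\cap U$ is selected. Define
$$\phi_W(f)=\sum_{T\in f,\ T\subseteq W}(-1)^{|T|+1}.$$
Then $\phi_U(f_{U,j})=j$. If $W\not\subseteq U$, toggling an element of $W\setminus U$ shows that $\phi_W(f_{U,j})=0$.

Put $k_W=\sum_{i\in W}2^i$ and $c(f)=\sum_Wt^{k_W}\phi_W(f)$. This is a subset sum $\sum_{T\in f}c_T$ of $b$ real weights, and $c(f_{U,j})=(j+o(1))t^{k_U}$. Let $\lambda$ be the value of $\Lambda$ on all subset sums of these weights. By Lemmas 2 and 3,
$$\liminf_{t\to\infty}\lambda\ge\sum_UH_{2^{|U|-1}}>(k2^{k-1}-b)\ln2.$$
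We can therefore fix the weights so that
$$\tfrac12b\ln b-b\le\lambda\le\tfrac12b\ln b+b,$$
where the upper bound is Theorem 1 with Hadamard's inequality.

*Thinning:* Let $0<\varepsilon<1$. Partition the terms of (2) greedily into consecutive runs, each of which is a single term or has sum at most $\varepsilon$. Two adjacent runs total more than $\varepsilon$, so there are at most $2\lambda/\varepsilon+1$ runs.

Keep only the last value of each run. A run with terms $y_i$ is then replaced by the single term $1-\prod_i(1-y_i)$, which is at least $(1-\varepsilon)\sum_iy_i$. We obtain a family $\mathcal F$ of subsets with distinct positive sums such that
$$|\mathcal F|\le2\lambda/\varepsilon+1,\qquad \Lambda(c(\mathcal F))\ge(1-\varepsilon)\lambda.$$
Let $(q_f)$ be its equal-revenue measure.

*Sharing One Selector:* Take $G$ groups of components with $n$ levels each. A group has $b$ data components, $k$ slack components, and one switch component. Number the pairs (group, nonzero level) by $h=1,\dots,G(n-1)$. Let $\xi_{h,T}$, $\eta_{h,l}$, and $y_h$ indicate that the corresponding data, slack, or switch component of that group is at that level. Add one binary component $z_f$ for each $f\in\mathcal F$, shared by all groups.

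Let $S$ be defined by
$$\sum_hy_h=1,\qquad \sum_T\xi_{h,T}+\sum_{l=0}^{k-1}2^l\eta_{h,l}=b\,y_h\quad\text{for all }h,$$
$$\sum_fz_f=1,\qquad \sum_h\xi_{h,T}=\sum_{f\ni T}z_f\quad\text{for all }T.$$
These equations select one $h$ and one $f$. They force all indicators of the other pairs to vanish. They also force $\xi_{h,\cdot}$ to encode $f$ and $\eta_{h,\cdot}$ to encode $b-|f|$ in binary. Thus $S$ has exactly one type for each pair $(h,f)$.

Define an additive function and a product measure by
$$s_t=\sum_ht^h\sum_Tc_T\xi_{h,T},\qquad \mu_t=\prod_ht^{-hy_h}\prod_fq_f^{z_f}.$$
At the type $(h,f)$, they equal $t^hc(f)$ and $t^{-h}q_f$. By Lemmas 3 and 5, this grid has $P_{\rm ind}\ge G(n-1)(1-\varepsilon)\lambda$.

Finally, take $\varepsilon=1/\ln d$, and choose $k$ so that $b=\Theta(d/\ln^3d)$. Then $|\mathcal F|=O(d/\ln d)$. With $G=\lfloor(d-|\mathcal F|)/(b+k+1)\rfloor$, we use at most $d$ components, and $Gb=d(1-O(1/\ln d))$. Adding the unused components and levels by Lemma 4 gives
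$$P_{\rm ind}\ge(n-1)d\,\big(1-O(1/\ln d)\big)\left(\tfrac12\ln b-1\right).$$
Since $\ln b=\ln d-3\ln\ln d+O(1)$, the theorem follows.

## Appendix E: Proof of Theorem 5

After relabeling levels, any additive function can be written as $s=B-\sum_ic_i(x_i)$ with $c_i\ge0$ and $c_i(0)=0$.

For the lower bound, take $B=1$ and assign the costs $1-1/j$, $j=2,\dots,r$, to the $r-1$ nonzero levels. A type with two or more nonzero levels has $s<0$. The remaining types are equally likely and have values $1,1/2,\dots,1/r$. Hence $\operatorname{Gap}=H_r$.

For the upper bound, let $E=\{s>0\}$, $\varrho=\operatorname{Rev}(s,Q)$, and $\lambda=\operatorname{Gap}(s,Q)$. We reset one coordinate, as in Dyer's knapsack counting argument [13]. For $l\ne0$, setting $x_i$ to zero maps $E\cap\{x_i=l\}$ injectively into $\{s\ge c_i(l)\}$. Since $Q$ is uniform,
$$c_i(l)\,Q(E\cap\{x_i=l\})\le\varrho.$$
Summing over the $r-1$ nonzero levels gives $BQ(E)\le(\lambda+r-1)\varrho$. Moreover, $\varrho\le BQ(E)$, and
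$$\lambda\varrho=\int_0^BQ(s\ge p)\,dp\le\int_0^B\min\{Q(E),\varrho/p\}\,dp=\varrho\left(1+\ln\frac{BQ(E)}{\varrho}\right).$$
Thus $e^{\lambda-1}\le\lambda-1+r\le e^{\lambda-2}+r$. It follows that $\lambda\le1+\ln r-\ln(1-1/e)<\ln r+3/2$. Lemma 1 completes the proof.
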